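\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{definition}[prop]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\SURE}{\mathrm{SURE}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jap}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{SURE tuning of Gaussian paths:\\ limit laws and minimax regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the rates and limit laws of the baseline and threshold that minimize Stein's unbiased risk estimate (SURE) along a Gaussian path. For hard thresholding the parametric rate holds if and only if $\int_0^1\sigma(t)^{-3}dt<\infty$, where $\sigma^2$ is the incremental variance of the noise. We also find the order of the minimax regret over all tuning rules, and a modification of SURE that attains it. In Ornstein--Uhlenbeck noise observed up to time $T$, the regret of SURE has order $T^{1/3}$ and the minimax regret has order $\sqrt{\log T}$.
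\end{abstract}

\section{Introduction}

Stein's identity \cite{stein} gives an unbiased estimate, called SURE, of the risk of a weakly differentiable estimator of a Gaussian mean. Donoho and Johnstone \cite{dj} choose the level of a soft threshold by minimizing it. The hard threshold is discontinuous, and in finite dimension one has to use approximate risk estimates instead, cf.\ \cite{dpf}, \cite{olt}.

Privault and R\'eveillac \cite{pr} observed that this obstruction can disappear in continuous time. Let $(X_t)_{t\in[0,T]}$ be a signal plus a Gaussian noise $Y$ of unit variance. For hard thresholding at distance $\lambda$ from a baseline $\alpha_t$ they obtained
\begin{equation}\label{sure0}
\SURE=T+\int_0^T\big((X_t-\alpha_t)^2-2\big){\bf 1}_{\{|X_t-\alpha_t|\le\lambda\}}dt+2\lambda\bar\ell^\lambda_T ,
\end{equation}
where $\bar\ell_T^\lambda$ is the local time of $|X-\alpha|$. They proposed to identify a parametric baseline, together with the threshold, by minimizing SURE, and ran simulations with the soft threshold criterion. The accuracy of the selected parameter and the risk of the tuned estimator were left open.

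In this paper we determine both for stationary noise as $T\to\infty$, and we compare SURE with all other tuning rules. Let $\sigma(t)^2=\Var(Y_t-Y_0)$, let $\hat\theta_T$ minimize SURE and let $\theta_0$ minimize the risk. For the soft threshold, $\sqrt T(\hat\theta_T-\theta_0)$ is asymptotically normal. For the hard threshold this is true if and only if
\begin{equation}\label{test}
\int_0^1\frac{dt}{\sigma(t)^3}<\infty .
\end{equation}
When \eqref{test} fails, Theorem~\ref{hard} gives the exact rate, the limit law, and an equivalent of the excess risk. Theorem~\ref{minimax} gives the order of the minimax regret over a neighborhood of the signal, the regret being the risk at the selected parameter minus the smallest risk. In particular, no rule has uniformly bounded regret unless \eqref{test} holds. When $\sigma(t)\sim ct^H$ at the origin, the orders for the hard threshold are as follows.
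\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c|c}
 & $|\hat\theta_T-\theta_0|$ & regret of SURE & minimax regret\\ \hline
$0<H<1/3$ & $T^{-1/2}$ & $1$ & $O(1)$\\
$H=1/3$ & $(T^{-1}\log T)^{1/2}$ & $\log T$ & $\log\log T$\\
$1/3<H<1$ & $T^{-\frac{H}{5H-1}}$ & $T^{\frac{3H-1}{5H-1}}$ & $(\log T)^{\frac{3H-1}{2H}}$
\end{tabular}
\end{center}
The last column is attained by a filtered form of \eqref{sure0} which contains no local time. The Ornstein--Uhlenbeck noise used in \cite{pr} has $H=1/2$, so there SURE is far from optimal.

Our results contrast with density estimation in continuous time, where rough paths give the rate $\sqrt T$, cf.\ \cite{cl}, \cite{bd}. That rate does not pass to the minimizer of a local time criterion. The limit theorem is of the type found by Chernoff \cite{chernoff} and Kim and Pollard \cite{kp}, with a continuum of exponents in place of $1/3$. The slow convergence of cross-validated bandwidths \cite{hm} is a related effect. Condition \eqref{test} goes back to Berman's work on the differentiability of local times \cite{berman}. The value $H=1/3$, and a norm analogous to the one used below, appear in the limit theorems of \cite{hnx}, \cite{jnnp} for additive functionals of fractional Brownian motion. Fourier truncation at frequency $\sqrt{\log n}$, and logarithmic lower bounds, are known for $n$ independent observations of a normal mixture, cf.\ \cite{zhang}, \cite{kim}. Our lower bound has no product structure to rely on, and uses an exponential tilt of a Gaussian prior on paths.

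The model is described in Section~\ref{s2}, and the fluctuations of SURE are bounded in Section~\ref{s3}. Sections~\ref{s4} and \ref{s5} treat the soft and hard thresholds, Section~\ref{s6} the minimax regret, and Section~\ref{s7} some examples. The estimates on Gaussian functionals used throughout are proved in Section~\ref{s8}.

\section{Drift estimation in stationary noise}\label{s2}

We observe
$$X_t=u(t/T)+Y_t,\qquad t\in[0,T],$$
where $u$ is deterministic. Equivalently, a fixed signal on $[0,1]$ is observed in a noise with correlation length of order $1/T$.
\begin{itemize}
\item[(A)] $Y$ is a continuous centered stationary Gaussian process. Its covariance $\gamma(t)=\int e^{it\xi}f(\xi)d\xi$ is integrable and $\gamma(0)=1$. The continuous density $f$ is positive, and regularly varying at infinity with index $-1-2H$, where $0<H<1$.
\end{itemize}
This covers the Ornstein--Uhlenbeck process, the Mat\'ern processes of smoothness $H$, and $\gamma(t)=e^{-|t|^{2H}}$. Constants $c,C>0$ do not depend on $T\ge2$. We write $\varphi$ for the standard normal density, $\jap\omega=1+|\omega|$, and $\hat q(\omega)=\int e^{-i\omega y}q(dy)$. Let
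$$
w(\omega)=\int_{-1}^1e^{-\omega^2\sigma(t)^2/2}dt,\qquad
\Psi(\Omega)=\frac1{2\pi}\int_{-\Omega}^\Omega\omega^2w(\omega)d\omega ,
$$
and define $\psi\ge0$ by
\begin{equation}\label{psi}
\psi(x)^2=\frac1\pi\int_\R(1-\cos\omega x)w(\omega)d\omega
=\sqrt{\frac2\pi}\int_{-1}^1\big(1-e^{-x^2/2\sigma(t)^2}\big)\frac{dt}{\sigma(t)} .
\end{equation}
As $x\downarrow0$, the ratio $\psi(x)^2/x^2$ increases to $\Psi(\infty)=(2\pi)^{-1/2}\int_{-1}^1\sigma(t)^{-3}dt$. Hence the equation
\begin{equation}\label{rate}
\sqrt T\,\eps_T^2=\psi(\eps_T)
\end{equation}
has a unique positive solution, $\eps_T\to0$, and $T\eps_T^2\to\infty$ exactly when \eqref{test} fails.

We use the Potter bounds and Karamata's theorem, cf.\ \cite{bgt}, Section~1.5. Changes of variables show that $\sigma(t)^2\sim Cf(1/t)/t$ as $t\downarrow0$, and that $w$ is regularly varying with index $-1/H$. Thus $w$ is integrable, decreasing in $|\omega|$, and
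\begin{equation}\label{w}
w(\omega/2)\le Cw(\omega),\quad w(\omega')\le C\jap{\omega-\omega'}^Cw(\omega),\quad \Omega^3w(\Omega)\le C\Psi(\Omega).
\end{equation}
Splitting the first integral in \eqref{psi} at $|\omega|=1/x$ gives $\psi(x)^2\sim Cw(1/x)/x$ if $H>1/3$, and $\psi(x)^2\sim x^2\Psi(1/x)$ with $\Psi$ slowly varying if $H\le1/3$. So $\psi$ is regularly varying at $0$ with index
$$\beta=\min\Big(1,\frac{1-H}{2H}\Big),$$
and for bounded $x>0$,
\begin{equation}\label{psi2}
\int_\R(1\wedge x\jap\omega)^2w(\omega)d\omega\le C\psi(x)^2 .
\end{equation}

The parameter is $\theta=(a,\lambda)$, in a compact box $\Theta\subset\R^d\times(0,\infty)$, $d\ge0$. The baseline is $\alpha_\theta(s)=a\cdot g(s)$ for a known $g:[0,1]\to\R^d$. The estimators are those of \cite{pr},
$$
\hat u^\theta_t=\alpha_\theta(t/T)+\lambda\,\eta\Big(\frac{X_t-\alpha_\theta(t/T)}\lambda\Big),
$$
with $\eta(y)=\mathrm{sign}(y)(|y|-1)^+$ (soft) or $\eta(y)=y{\bf 1}_{\{|y|>1\}}$ (hard). The loss is $L_T(\theta)=\int_0^T|\hat u_t^\theta-u(t/T)|^2dt$ and the risk is $R_T(\theta)=\E L_T(\theta)=T\rho(\theta)$, where
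$$
\rho(\theta)=\int_0^1r\big(u(s)-\alpha_\theta(s),\lambda\big)ds,\qquad
r(\mu,\lambda)=\E\Big|\lambda\eta\Big(\frac{\mu+Y_0}\lambda\Big)-\mu\Big|^2 .
$$
Integration by parts gives $r(\cdot,\lambda)=c_\lambda+M_\lambda*\varphi$, with
\begin{align*}
c_\lambda&=1+\lambda^2,&M_\lambda(z)&=(z^2-\lambda^2-2){\bf 1}_{\{|z|\le\lambda\}}&&\text{(soft)},\\
c_\lambda&=1,&M_\lambda(z)&=(z^2-2){\bf 1}_{\{|z|\le\lambda\}}+2\lambda(\delta_\lambda+\delta_{-\lambda})(z)&&\text{(hard)}.
\end{align*}
In particular every derivative of $r$ is bounded for $\mu\in\R$ and $\lambda$ in a compact set. The unbiased risk estimates of \cite{pr} are
\begin{equation}\label{sure}
\SURE_T(\theta)=Tc_\lambda+\int_0^TM_\lambda\big(X_t-\alpha_\theta(t/T)\big)dt ,
\end{equation}
where the time integral of a Dirac mass is a local time. We also assume:
\begin{itemize}
\item[(B)] $u$ and $g$ are Lipschitz on each interval of a finite partition of $[0,1]$. The function $\rho$ has a unique minimizer $\theta_0=(a_0,\lambda_0)$ on $\Theta$, which is an interior point, and $J=\nabla^2\rho(\theta_0)$ is positive definite.
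\end{itemize}
Conditions (A) and (B) are in force from now on. The edges of the optimal band, measured from the signal, and their gradients in $\theta$ are
$$x_\pm(s)=\alpha_{\theta_0}(s)-u(s)\pm\lambda_0,\qquad e_\pm(s)=(g(s),\pm1).$$
Since $J$ is invertible, the components of $g$ are linearly independent in $L^2([0,1])$. Therefore
\begin{equation}\label{nondeg}
h\cdot e_+=h\cdot e_-=0\ \text{ a.e.}\quad\Longrightarrow\quad h=0 .
\end{equation}

\begin{definition}
A tuning rule is a measurable function $\tilde\theta$ of $(X_t)_{t\in[0,T]}$ with values in $\Theta$. Its regret is $\Reg(\tilde\theta)=R_T(\tilde\theta)-\min_\Theta R_T$.
\end{definition}

\section{Fluctuations of the risk estimate}\label{s3}

A measurable family $q=(q_t)$ of real tempered distributions has \emph{envelope} $Q$ if $|\hat q_t(\omega)|\le Q(\omega)$ for all $t,\omega$. Put $|Q|_w^2=\int Q^2w$, and let $\Pi_\Omega$ be the Fourier multiplier ${\bf 1}_{[-\Omega,\Omega]}$. When $|Q|_w<\infty$, Lemma~\ref{mom} shows that
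$$
Z_T(q)=\lim_{\Omega\to\infty}\int_0^T\big(\Pi_\Omega q_t(Y_t)-\E\,\Pi_\Omega q_t(Y_t)\big)dt
$$
exists in every $L^p$, $2\le p<\infty$, and that
\begin{equation}\label{key}
\|Z_T(q)\|_p\le C_p\sqrt T\,|Q|_w .
\end{equation}
By \eqref{key} any mollifier gives the same limit, so Dirac masses yield centered local times. A family indexed by $s\in[0,1]$ is always used at $s=t/T$.

With $m_{\theta,s}(y)=M_\lambda(y+u(s)-\alpha_\theta(s))$ we have $\SURE_T(\theta)-R_T(\theta)=Z_T(m_\theta)$. The formulas for $M_\lambda$ give, for every multi-index $k$,
\begin{equation}\label{symb}
|\partial_\theta^k\hat m_{\theta,s}(\omega)|\le C_k\jap\omega^{|k|-\iota}.
\end{equation}
Here $\iota=0$ for the hard threshold, while $\iota=1$ for the soft threshold and for the absolutely continuous part of the hard one. The constants do not depend on $u$, which enters only through a factor of modulus one.

We call the problem \emph{singular} if the threshold is hard and \eqref{test} fails, and \emph{regular} otherwise. Set $\psi_*=\psi$, $\eps=\eps_T$ in the singular case, and $\psi_*(x)=x$, $\eps=T^{-1/2}$ in the regular case. In both cases $T\eps^2=\sqrt T\psi_*(\eps)$. For $\theta_0+\eps h\in\Theta$ let
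$$G_T(h)=\frac{Z_T(m_{\theta_0+\eps h}-m_{\theta_0})}{T\eps^2}.$$

\begin{prop}\label{tight}
The fields $G_T$ have continuous versions, which are tight for locally uniform convergence as $T\to\infty$. The variables
$$\Xi_T=\sup_h\frac{|G_T(h)|}{(1+|h|)^{3/2}}$$
are bounded in every $L^p$.
\end{prop}
\begin{proof}
By \eqref{symb}, $m_\theta-m_{\theta'}$ has envelope $C|\theta-\theta'|$ in the soft case and $C(1\wedge|\theta-\theta'|\jap\omega)$ in the hard case. From \eqref{psi2} and \eqref{key},
$$\|G_T(h)-G_T(h')\|_p\le C_p\frac{\psi_*(\eps|h-h'|)}{\psi_*(\eps)}\le C_p\big(|h-h'|^{\beta/2}+|h-h'|\big).$$
The last step uses the Potter bounds and the monotonicity of $\psi_*(x)/x$. For large $p$, Kolmogorov's criterion gives continuity, tightness, and $\|\sup_{|h|\le2^n}|G_T(h)|\|_p\le C_p2^n$. Multiply by $2^{-3n/2}$ and sum over $n\ge0$.
\end{proof}

Let $\hat\theta_T$ be a measurable minimizer of the continuous version of $\SURE_T$.

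\begin{prop}\label{argmin}
Suppose that the finite dimensional laws of $G_T$ converge to those of a centered Gaussian field $G$ with $\Var(G(h)-G(h'))>0$ for $h\ne h'$. Then $\frac12h\cdot Jh+G(h)$ has a.s.\ a unique minimizer $h^*$, with minimum value $m^*$, and
$$
\Big(\frac{\hat\theta_T-\theta_0}{\eps},\ \frac{\Reg(\hat\theta_T)}{T\eps^2},\ \frac{\SURE_T(\hat\theta_T)-\SURE_T(\theta_0)}{T\eps^2}\Big)
\longrightarrow\Big(h^*,\ \tfrac12h^*\cdot Jh^*,\ m^*\Big)
$$
in law, with convergence of all moments.
\end{prop}
\begin{proof}
The field $G$ inherits the bounds of Proposition~\ref{tight}, so it has a continuous version and the minimum is attained. Uniqueness follows from Lemma~2.6 of \cite{kp}: a continuous Gaussian process on a $\sigma$-compact metric space, whose increments have positive variance, a.s.\ attains its supremum at no more than one point.

The vector $h_T=(\hat\theta_T-\theta_0)/\eps$ minimizes
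$$\eps^{-2}\big(\rho(\theta_0+\eps h)-\rho(\theta_0)\big)+G_T(h).$$
By (B) the first term lies between $c|h|^2$ and $C|h|^2$, and tends to $\frac12h\cdot Jh$ locally uniformly. Comparison with $h=0$ gives $c|h_T|^2\le\Xi_T(1+|h_T|)^{3/2}$, hence $|h_T|\le C(1+\Xi_T^2)$. All three variables are therefore bounded in every $L^p$. We conclude by the continuous mapping theorem on large balls.
\end{proof}

\section{Soft threshold}\label{s4}

Let $V$ be the long run covariance form \eqref{V}, which extends
$V(q,q')=\int_\R\Cov(q(Y_t),q'(Y_0))dt$ to distributions. In the regular case put
$$\Sigma_{ij}=\int_0^1V(\partial_im_{\theta_0,s},\partial_jm_{\theta_0,s})ds .$$

\begin{prop}\label{soft}
For the soft threshold, and for the hard threshold under \eqref{test}, the matrix $\Sigma$ is positive definite and
$$\sqrt T(\hat\theta_T-\theta_0)\longrightarrow{\cal N}(0,J^{-1}\Sigma J^{-1})\ \text{ in law},\qquad
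\E\,\Reg(\hat\theta_T)\longrightarrow\tfrac12\mathrm{tr}(J^{-1}\Sigma).$$
\end{prop}
\begin{proof}
In both cases $Q(\omega)=\jap\omega^{1-\iota}$ satisfies $|Q|_w<\infty$. Fix $h$ and let $q_s=h\cdot\nabla m_{\theta_0,s}$. By \eqref{symb}, the family $\eps^{-1}(m_{\theta_0+\eps h}-m_{\theta_0})-q$ has envelope $CQ(\omega)(1\wedge\eps\jap\omega)$, whose norm tends to $0$. Thus $G_T(h)-T^{-1/2}Z_T(q)\to0$ in $L^2$.

For $s,s'$ in one interval of the partition, $q_s-q_{s'}$ has envelope $CQ(\omega)(1\wedge|s-s'|\jap\omega)$. Lemmas~\ref{clt} and \ref{cov}(a) give $T^{-1/2}Z_T(q)\to{\cal N}(0,h\cdot\Sigma h)$. Since $q$ is linear in $h$, the limit of $G_T$ is $G(h)=h\cdot N$ with $N\sim{\cal N}(0,\Sigma)$.

The leading singularity of $q_s$ at $x_\pm(s)$ has a coefficient which is a nonzero multiple of $h\cdot e_\pm(s)$. By \eqref{nondeg} and Lemma~\ref{cov}(c), $\Sigma$ is positive definite. Proposition~\ref{argmin} applies with $h^*=-J^{-1}N$.
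\end{proof}

\section{Hard threshold}\label{s5}

In this section and the next one the threshold is hard. We first check that the regret measures the true risk of a tuned estimator, although the same path is used for tuning and for thresholding.

\begin{prop}\label{loss}
Every tuning rule satisfies
$$\big|\E L_T(\tilde\theta)-R_T(\theta_0)-\E\,\Reg(\tilde\theta)\big|\le C\big(1+\E\,\Reg(\tilde\theta)\big)^{3/4}.$$
\end{prop}
\begin{proof}
With $\mu=u-\alpha_\theta$, the integrand of $L_T(\theta)$ is the value at $y=Y_t$ of $y^2+(\mu^2-y^2){\bf 1}_{\{|y+\mu|\le\lambda\}}$. The Fourier transform of the second term is Lipschitz in $\theta$, uniformly in $\omega$. So the proof of Proposition~\ref{tight} in the soft case applies to $D=L_T-R_T$. It gives
$$|D(\tilde\theta)-D(\theta_0)|\le\Xi\,(1+\sqrt T|\tilde\theta-\theta_0|)^{3/2}\le C\,\Xi\,(1+\Reg(\tilde\theta))^{3/4}$$
with $\|\Xi\|_4\le C$. Now use H\"older's inequality and $\E D(\theta_0)=0$.
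\end{proof}

\begin{theorem}\label{hard}
Assume that \eqref{test} fails. Let $G$ be the continuous centered Gaussian field on $\R^{d+1}$ with $G(0)=0$ and
\begin{equation}\label{G}
\E|G(h)-G(h')|^2=4\lambda_0^2\sum_\pm\int_0^1\varphi(x_\pm(s))\,|(h-h')\cdot e_\pm(s)|^{2\beta}ds .
\end{equation}
Then, in law and with all moments,
$$\frac{\hat\theta_T-\theta_0}{\eps_T}\longrightarrow h^*=\mathop{\rm argmin}_h\Big(\frac12h\cdot Jh+G(h)\Big),$$
and $h^*\neq0$ a.s. With $c_*=\frac12\E[h^*\cdot Jh^*]\in(0,\infty)$ we have
\begin{align}
\E L_T(\hat\theta_T)-R_T(\theta_0)&\sim\E\,\Reg(\hat\theta_T)\sim c_*T\eps_T^2\longrightarrow\infty,\label{excess}\\
R_T(\theta_0)-\E\,\SURE_T(\hat\theta_T)&\sim\Big(\frac2\beta-1\Big)c_*T\eps_T^2 .\label{optimism}
\end{align}
\end{theorem}
\begin{proof}
Fix $h,h'$. We have $G_T(h)-G_T(h')=T^{-1/2}Z_T(q^T)$, where
$$q_s^T=\frac{m_{\theta_0+\eps h,s}-m_{\theta_0+\eps h',s}}{\psi(\eps)} .$$
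This family has envelope $C(1\wedge\eps\jap\omega)/\psi(\eps)$. The envelope has bounded norm, and tends to $0$ locally uniformly because $\eps/\psi(\eps)\to0$. For $|s-s'|\le R/T$ in one interval of the partition, the differences $q^T_s-q^T_{s'}$ have an envelope of norm at most $C\psi(R/T)/\psi(\eps)$. This tends to $0$ since $T\eps\to\infty$. Parts (a) and (b) of Lemma~\ref{cov} give
\begin{equation}\label{v1}
\Var\big(G_T(h)-G_T(h')\big)=\int_0^1(q_s^T,\varphi q_s^T)_w\,ds+o(1),
\end{equation}
where $(q,q')_w=(2\pi)^{-1}\int\hat q\,\overline{\hat q'}\,w$.

Fix $s$ and let
$$p_\pm=\psi(\eps)^{-1}\big(\delta_{x_\pm+\eps h\cdot e_\pm}-\delta_{x_\pm+\eps h'\cdot e_\pm}\big).$$
The absolutely continuous part of $m_\theta$, the variation of the weight $2\lambda$, and the variation of $\varphi$ near $x_\pm$ each contribute a norm $O(\eps/\psi(\eps))=o(1)$. Up to such errors,
$$q_s^T=2\lambda_0(p_++p_-),\qquad \varphi q_s^T=2\lambda_0\big(\varphi(x_+)p_++\varphi(x_-)p_-\big).$$
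By \eqref{psi} and regular variation,
$$(p_\pm,p_\pm)_w=\frac{\psi(\eps|(h-h')\cdot e_\pm|)^2}{\psi(\eps)^2}\longrightarrow|(h-h')\cdot e_\pm|^{2\beta}.$$
The function $x\mapsto(\delta_x,\delta_0)_w=\int_{-1}^1\varphi(x/\sigma(t))\sigma(t)^{-1}dt$ is smooth away from $0$, and $x_+-x_-=2\lambda_0>0$. Hence $(p_+,p_-)_w=O(\eps^2/\psi(\eps)^2)\to0$.

By dominated convergence \eqref{v1} tends to \eqref{G}. Covariances converge by polarization, and Lemma~\ref{clt}, applied to linear combinations, gives the convergence of the finite dimensional laws. By \eqref{nondeg}, Proposition~\ref{argmin} applies.

On a line through the origin, $G$ is a nonzero multiple of a fractional Brownian motion $B^\beta$, with $B^1(t)=tB^1(1)$. If $h^*=0$ then $B^\beta(t)\ge-Ct^2$ for all $t\in\R$. This event is null, clearly if $\beta=1$, and by the law of the iterated logarithm if $\beta<1$. Now \eqref{excess} follows from Propositions~\ref{argmin} and \ref{loss}.

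The left side of \eqref{optimism} is equivalent to $-T\eps_T^2\,\E m^*$. For $z>0$ let $\Phi(z)=\E\min_h(\frac z2h\cdot Jh+G(h))$. Self-similarity of $G$ gives $\Phi(z)=z^{-\beta/(2-\beta)}\E m^*$. Evaluating at $h^*$ gives $\Phi(z)\le\Phi(1)+(z-1)c_*$ for all $z$. Thus $c_*=\Phi'(1)=-\beta\,\E m^*/(2-\beta)$, which proves \eqref{optimism}.
\end{proof}

For $\beta=1$ the field $G$ is linear and $h^*$ is Gaussian. For $\beta<1$ it is not Gaussian, because concentration on dyadic shells gives $\P(|h^*|>x)\le C\exp(-cx^{4-2\beta})$.

It is noted in \cite{pr} that the mean of the minimized SURE lies below the risk at every fixed parameter. Theorem~\ref{hard} shows that the true risk of the tuned estimator lies above the optimal risk, and that the ratio of the two gaps tends to $2/\beta-1$. Their sum is the excess optimism of \cite{tr}. For $d=0$ and $\beta=1/2$, the factor $3$ is a known identity for Chernoff's law, cf.\ \cite{janson}.

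\section{Minimax tuning}\label{s6}

We now let the signal vary. For $b>0$, let ${\cal U}_T$ be the set of measurable functions $v$ on $[0,T]$ such that
$$\int_0^T|v_t-u(t/T)|^2dt\le4b^2T .$$
When $X=v+Y$ we write $\E_v$, $R_v(\theta)=\int_0^Tr(v_t-\alpha_\theta(t/T),\lambda)dt$ and $\Reg_v$ for the expectation, the risk and the regret. The filtered criterion is
\begin{equation}\label{filter}
\SURE^\Omega_T(\theta)=T+\int_0^T(\Pi_\Omega M_\lambda)\big(X_t-\alpha_\theta(t/T)\big)dt .
\end{equation}

\begin{theorem}\label{minimax}
For every sufficiently small fixed $b>0$ we have, as $T\to\infty$,
$$1+\inf_{\tilde\theta}\sup_{v\in{\cal U}_T}\E_v\Reg_v(\tilde\theta)\asymp\Psi\big(\sqrt{\log T}\big),$$
where the infimum is over all tuning rules. The upper bound is attained by any measurable minimizer of \eqref{filter} with $\Omega=2\sqrt{\log T}$.
\end{theorem}

This rule uses neither $H$ nor the correlation function of the noise.

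\begin{proof}
For $v\in{\cal U}_T$ we have $\|R_v/T-\rho\|_{C^2(\Theta)}\le Cb$. By (B), if $b$ is small then any function $\tilde\rho$ that close to $\rho$ has a unique minimizer $\theta'$, which is close to $\theta_0$, and
\begin{equation}\label{curv}
\tilde\rho(\theta)-\tilde\rho(\theta')\ge c_0|\theta-\theta'|^2,\qquad\theta\in\Theta .
\end{equation}
We fix such a $b$ and allow constants to depend on it.

\medskip\noindent\emph{Upper bound.}
Let $\theta_v$ minimize $R_v$ and let $D=\SURE_T^\Omega-R_v$. Then $D-\E_vD=Z_T(\Pi_\Omega m_\theta)$, where $m_\theta$ is formed with $v$. By \eqref{symb},
$$|\partial^k\E_vD|\le CT\int_{|\omega|>\Omega}\jap\omega^{|k|}e^{-\omega^2/2}d\omega\le C .$$
So \eqref{key} gives, uniformly in $v$ and $\theta$,
$$\E_v|\nabla D(\theta)|^2\le CT\Psi(\Omega),\qquad\|\partial^kD(\theta)\|_4\le C\sqrt T\,\Omega^{|k|}.$$
By the Sobolev embedding, $\sup_\Theta\|\nabla^2D\|\le c_0T$ outside an event of probability $O(T^{-2}\Omega^C)$. The regret is always $O(T)$, so this event contributes $O(1)$ to its mean. Outside it, \eqref{curv} shows that the minimizer $\tilde\theta$ satisfies
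$$
\Reg_v(\tilde\theta)\le D(\theta_v)-D(\tilde\theta)\le|\nabla D(\theta_v)|\Big(\frac{\Reg_v(\tilde\theta)}{c_0T}\Big)^{1/2}+\frac12\Reg_v(\tilde\theta).
$$
Hence $\E_v\Reg_v(\tilde\theta)\le C\Psi(\Omega)\le C\Psi(\sqrt{\log T})$.

\medskip\noindent\emph{Lower bound.}
We may assume $\Psi(\infty)=\infty$. From here on $\Omega=\frac b4\sqrt{\log T}$ and $\Psi=\Psi(\Omega)\asymp\Psi(\sqrt{\log T})$. We construct two priors which the observation cannot separate, and under which the slopes of the risk differ by an amount of order $\sqrt{T\Psi}$.

\medskip\noindent\emph{Step 1. The priors.}
Under $\P_0$ let $v_t=u(t/T)+bY'_t$, where $Y'$ is an independent copy of $Y$. Put $\tau=\sqrt{1+b^2}$ and $\nu=b/\tau$. Then
$$X_t=u(t/T)+\tau\tilde Y_t,\qquad Y'=\nu\tilde Y+\sqrt{1-\nu^2}\,Y'',$$
with $\tilde Y,Y''$ independent copies of $Y$. The function $\bar\rho=\E_0R_v/T$ does not depend on $T$, and satisfies \eqref{curv} at its minimizer $\bar\theta=(\bar a,\bar\lambda)$.

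Let $j_s(y)=(\partial_\lambda m_{\bar\theta,s})(\tau y)$. Since $\partial_\lambda M_\lambda=\lambda^2(\delta_\lambda+\delta_{-\lambda})-2\lambda(\delta'_\lambda-\delta'_{-\lambda})$, we have
\begin{equation}\label{j}
j_s=\sum_\pm\Big(\mp\frac{2\bar\lambda}{\tau^2}\delta'_{y_\pm(s)}+\frac{\bar\lambda^2}\tau\delta_{y_\pm(s)}\Big),\qquad
y_\pm=\frac{\alpha_{\bar\theta}-u\pm\bar\lambda}\tau .
\end{equation}
In terms of the operator $Pq(y)=\E\,q(\nu y+\sqrt{1-\nu^2}\,Y_0)$, the slope of the risk is
$$F:=\partial_\lambda R_v(\bar\theta)=\int_0^TPj_{t/T}(Y'_t)dt,\qquad\E_0F=0 .$$
Define $k_s=\Pi_\Omega j_s$ and
$$
l_s(y)=\frac1{2\pi}\int_{-\Omega}^\Omega\hat j_s(\omega)e^{i\omega y/\nu+\omega^2/2b^2}d\omega,\qquad S=\int_0^Tl_{t/T}(Y'_t)dt .
$$
As $(1-\nu^2)/\nu^2=b^{-2}$, we have $Pl_s=k_s$. Moreover $|l'_s|+|l''_s|\le C\Omega^4T^{1/32}\le CT^{1/20}$. Let
$$\kappa=(T\Psi)^{-1/2},\qquad d\P_1=\frac{e^{\kappa S}}{\E_0e^{\kappa S}}d\P_0 .$$
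This changes the law of $v$ only, and $Y$ remains independent of $v$.

The covariance operator of $Y'$ on $L^2([0,T])$ has norm at most $\|\gamma\|_{L^1}$. On this space the gradients of $\kappa S$ and of $F/\sqrt T$ satisfy
\begin{equation}\label{grad}
\|\nabla\cdot\|\le CT^{1/20},\qquad \mathrm{Lip}(\nabla\cdot)\le CT^{1/20-1/2}.
\end{equation}
Gaussian concentration gives $\P_0(v\notin{\cal U}_T)\le e^{-cT}$ and $\E_0(d\P_1/d\P_0)^2\le\exp(CT^{1/10})$. So $v\in{\cal U}_T$ with probability tending to $1$ under both priors.

\medskip\noindent\emph{Step 2. Covariances.}
We claim that
\begin{equation}\label{claim}
\Cov_0(F,S)\sim\Var Z_T(k)\asymp T\Psi .
\end{equation}
We use the kernels $K_t$ and $\Lambda$ of \eqref{K} and \eqref{Kb}. By \eqref{w},
\begin{equation}\label{edge}
\iint_{|\omega'|\le\Omega<|\omega|}\jap\omega\jap{\omega'}\Lambda(\omega,\omega')d\omega d\omega'\le C\Omega^2w(\Omega)=o(\Psi).
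\end{equation}
We also have the identity
$$K_t(\nu\omega,\omega'/\nu)\,e^{-(1-\nu^2)\omega^2/2+\omega'^2/2b^2}=K_t(\omega,\omega').$$
It shows that $\Cov_0(F,S)$ is the right side of \eqref{covf} with $q=j$ and $q'=k$. By \eqref{edge} this equals $\Var Z_T(k)+o(T\Psi)$.

The family $k/\sqrt\Psi$ has envelope $C\jap\omega{\bf 1}_{\{|\omega|\le\Omega\}}/\sqrt\Psi$. Its differences over $|s-s'|\le R/T$, within an interval of the partition, gain a factor $C\Omega R/T$. Parts (a) and (b) of Lemma~\ref{cov}, and then \eqref{edge}, give
$$
\frac{\Var Z_T(k)}T=\frac1{2\pi}\int_0^1\int_{-\Omega}^\Omega\hat j_s(\omega)\overline{\widehat{\varphi j_s}(\omega)}\,w(\omega)d\omega ds+o(\Psi).
$$
Insert \eqref{j}. The diagonal terms in $\delta'$ contribute $4\bar\lambda^2\tau^{-4}\Psi\sum_\pm\int_0^1\varphi(y_\pm)ds$. The terms containing an undifferentiated mass are $O(\sqrt\Psi)$. The cross terms are bounded multiples of $\int_{-\Omega}^\Omega\omega^2w(\omega)e^{\pm i\omega z}d\omega$ with $z=2\bar\lambda/\tau$. Translating $\omega$ by $\pi/z$ changes the sign of the exponential, multiplies $\omega^2w(\omega)$ by $1+o(1)$ at infinity, and creates boundary terms $O(\Omega^2w(\Omega))$. Since $\Psi\to\infty$, the cross terms are $o(\Psi)$. This proves \eqref{claim}.

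\medskip\noindent\emph{Step 3. Effect of the tilt.}
By \eqref{grad}, Lemma~\ref{laplace} applies to $\kappa S$ and $\kappa S\pm F/\sqrt T$ with error $O(T^{3/20-1/2})$. It also applies to $\kappa S$ as a function of $Y''$ for fixed $\tilde Y$. Let $\mathbb Q_i$ be the law of $X$ under $\P_i$. Then
\begin{align*}
\mathrm{KL}(\mathbb Q_0\,|\,\mathbb Q_1)&=\log\E_0e^{\kappa S}-\E_0\log\E_0[e^{\kappa S}\,|\,\tilde Y]\\
&=\frac{\kappa^2}2\Var_0\big(\E_0[S\,|\,\tilde Y]\big)+o(1)=\frac{\kappa^2}2\Var Z_T(k)+o(1)\le C,
\end{align*}
where we used $Pl_s=k_s$. The Bretagnolle--Huber inequality (\cite{tsybakov}, Lemma~2.6) gives, for every event $A$ determined by $X$,
\begin{equation}\label{bh}
\P_0(A)+\P_1(A^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb Q_0|\mathbb Q_1)}\ge c .
\end{equation}
The same lemma yields
$$\log\E_1e^{\pm F/\sqrt T}=\pm\frac{\kappa\Cov_0(F,S)}{\sqrt T}+\frac{\Var_0F}{2T}+o(1),$$
and $\Var_0F\le CT$ by the Gaussian Poincar\'e inequality. Thus $F=\kappa\Cov_0(F,S)+O_{\P_1}(\sqrt T)$. By \eqref{claim}, for some $c_1>0$,
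\begin{equation}\label{slope}
\P_1\big(F\ge c_1\sqrt{T\Psi}\big)\longrightarrow1 .
\end{equation}

\medskip\noindent\emph{Step 4. Conclusion.}
Given a rule $\tilde\theta$, let $A=\{|\tilde\theta-\bar\theta|\ge c_2\sqrt{\Psi/T}\}$ with $c_2$ small. The Poincar\'e inequality for the derivatives of $R_v$, and the Sobolev embedding, give $\sup_\Theta|\nabla(R_v-T\bar\rho)|=O_{\P_0}(\sqrt T)$. So on $A$, outside an event of $\P_0$-probability $o(1)$,
$$\Reg_v(\tilde\theta)\ge R_v(\tilde\theta)-R_v(\bar\theta)\ge c_0T|\tilde\theta-\bar\theta|^2-O_{\P_0}(\sqrt T)|\tilde\theta-\bar\theta|\ge c\Psi .$$

Next, $\|\nabla^2R_v\|\le CT$ for all $v$. If $c_2$ is small, then on the intersection of $A^c$ with the event in \eqref{slope} we have $\partial_\lambda R_v\ge\frac12c_1\sqrt{T\Psi}$ within distance $c_2\sqrt{\Psi/T}$ of $\tilde\theta$. Lowering the threshold by that distance keeps the parameter in $\Theta$ for large $T$, and shows that $\Reg_v(\tilde\theta)\ge\frac12c_1c_2\Psi$.

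By \eqref{bh}, under one of the two priors the event $\{v\in{\cal U}_T,\ \Reg_v(\tilde\theta)\ge c\Psi\}$ has probability bounded below, uniformly in $\tilde\theta$. Hence $\sup_{v\in{\cal U}_T}\E_v\Reg_v(\tilde\theta)\ge c\Psi$.
\end{proof}

If $\sigma(t)\sim ct^H$, then $\Psi(\Omega)$ has order $1$, $\log\Omega$ or $\Omega^{3-1/H}$ according as $H<1/3$, $H=1/3$ or $H>1/3$. Together with $T\eps_T^2\asymp\Psi(1/\eps_T)$ this gives the table of the introduction.

\section{Examples}\label{s7}

\subsubsection*{Level identification}
In general $a_0$ is the best baseline for de-noising. In the following case it is also the true level. Let $g=1$, and let $u$ be a step function equal to $a_0$, $a_0+z$, $a_0-z$ on sets of measure $1-p$, $p/2$, $p/2$, where $0<p<1$. Then
$$
\frac{\partial_\lambda\rho(a_0,\lambda)}{\lambda\varphi(\lambda)}=-2\lambda(1-p)+pe^{-z^2/2}\big((2z-\lambda)e^{z\lambda}-(2z+\lambda)e^{-z\lambda}\big).
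$$
At $\lambda=z/2+x/z$, the right side divided by $z$ tends to $\frac32pe^x-(1-p)$ as $z\to\infty$, locally in $C^1$. For large $z$ it therefore has a zero $\lambda_0$ with positive slope. By symmetry $\partial_a\rho=\partial_a\partial_\lambda\rho=0$ at $(a_0,\lambda_0)$. Since $\lambda_0$ and $z-\lambda_0$ are both equivalent to $z/2$, we have $\partial_a^2\rho\to2(1-p)$ there. So (B) holds for the hard threshold on a small box around $(a_0,\lambda_0)$.

\subsubsection*{Ornstein--Uhlenbeck noise}
Let $\gamma(t)=e^{-\varkappa|t|}$. Then $\psi(x)^2\sim2|x|/\varkappa$ and $\eps_T\sim(2/\varkappa T)^{1/3}$. For $d=0$, Theorem~\ref{hard} and Brownian scaling give
$$
T^{1/3}(\hat\lambda_T-\lambda_0)\longrightarrow
\Big(\frac{32\lambda_0^2}{\varkappa J^2}\sum_\pm\int_0^1\varphi(u(s)\pm\lambda_0)ds\Big)^{1/3}\mathop{\rm argmax}_{x\in\R}\big(B(x)-x^2\big),
$$
where $B$ is a two-sided standard Brownian motion. The limit is a multiple of Chernoff's law \cite{chernoff}. The hard threshold criterion was set aside in the simulations of \cite{pr} because the local time was numerically unstable. We see that, even when computed exactly, it gives the rate $T^{-1/3}$, against $T^{-1/2}$ for the soft threshold.

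\section{Appendix}\label{s8}

\subsubsection*{Moments of additive functionals}
The next proof combines local nondeterminism with the John--Nirenberg inequality. See \cite{le} for this way of passing from conditional second moments to all moments.

\begin{lemma}\label{mom}
If $q$ has envelope $Q$ and $|Q|_w<\infty$, then $Z_T(q)$ exists and \eqref{key} holds for $T\ge1$ and $2\le p<\infty$.
\end{lemma}
\begin{proof}
It suffices to prove \eqref{key} for compactly supported $Q$, and to apply it to differences of truncations. Take $\chi\in C_c^\infty((0,1))$ of unit $L^2$ norm and independent two-sided Brownian motions $W^n$, and set
$$Y^1_t=\sum_{n\ge0}2^n\sqrt{c'f(2^n)}\int_\R\chi(2^n(t-z))dW^n_z .$$
Its spectral density is $\frac{c'}{2\pi}\sum_nf(2^n)|\hat\chi(2^{-n}\xi)|^2$. By the Potter bounds and the rapid decay of $\hat\chi$, this is at most $f$ if $c'$ is small. We may thus take $Y=Y^1+Y^2$, with $Y^2$ stationary Gaussian and independent of the $W^n$. Let ${\cal F}_z$ be generated by all of $Y^2$ and by the increments of the $W^n$ before time $z$. Keeping the first term with $2^{-n}\le t-z$ gives
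$$\Var(Y_t^1\,|\,{\cal F}_z)\ge c\,\sigma(t-z)^2,\qquad0<t-z\le1 .$$

Let $z<s<t\le z+1$, and let $\Delta$ be the conditional standard deviation of $\omega Y^1_s+\omega'Y^1_t$ given ${\cal F}_z$. Conditioning further on ${\cal F}_s$ gives $\Delta\ge c|\omega'|\sigma(t-s)$. The triangle inequality then gives $c|\omega+\omega'|\sigma(s-z)\le\Delta+|\omega'|\sigma(t-s)\le C\Delta$. By Fourier inversion, integration of $e^{-\Delta^2/2}$ in $s,t$, and \eqref{w}, we get for $z\le z'\le z+1$
$$
\E\Big[\Big(\int_z^{z'}q_t(Y_t)dt\Big)^2\Big|\,{\cal F}_z\Big]\le C\iint Q(\omega)Q(\omega')w(\omega+\omega')w(\omega')d\omega d\omega'\le C|Q|_w^2 .
$$
For the last bound we split the integral. On $|\omega|\le2|\omega'|$, use $w(\omega')\le C\sqrt{w(\omega)w(\omega')}$ and Young's inequality with $w\in L^1$. On the complement, use $w(\omega+\omega')\le Cw(\omega)$ and $(\int Qw)^2\le C|Q|_w^2$.

Let $\zeta_i$ be the integral of $q_t(Y_t)$ over $[i,i+1]\cap[0,T]$. By the bound just proved, the continuous martingale $\E[\zeta_i|{\cal F}_z]$, $z\ge i$, has initial value and BMO norm at most $C|Q|_w$. The John--Nirenberg inequality bounds the $L^p$ norm of a continuous martingale started at $0$ by $C_p$ times its BMO norm (\cite{kazamaki}, Chapter~2). Hence $\|\zeta_i\|_p\le C_p|Q|_w$. Given $Y^2$, the $\zeta_i$ with $i$ of fixed parity are independent. The Marcinkiewicz--Zygmund inequality gives
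$$\Big\|\sum_i\big(\zeta_i-\E[\zeta_i|Y^2]\big)\Big\|_p\le C_p\sqrt T|Q|_w .$$

Finally $\sum_i\E[\zeta_i|Y^2]=\int_0^T\tilde q_t(Y^2_t)dt$, where $\tilde q_t$ is the convolution of $q_t$ with the law of $Y^1_0$. We have $|\tilde q_t'|\le\int|\omega|Q(\omega)e^{-c\omega^2}d\omega\le C|Q|_w$. So this sum is a $C\sqrt T|Q|_w$-Lipschitz function of $Y^2\in L^2([0,T])$. The covariance operator of $Y^2$ has norm at most $2\pi\sup f$, and Gaussian concentration completes the proof.
\end{proof}

\subsubsection*{Central limit theorem and covariances}

\begin{lemma}\label{clt}
Let $q^T$ have envelopes of bounded norm, and let $T^{-1}\Var Z_T(q^T)\to\varsigma^2$. Then $T^{-1/2}Z_T(q^T)\to{\cal N}(0,\varsigma^2)$ in law.
\end{lemma}
\begin{proof}
Let $\chi$ be a Schwartz probability density with $\hat\chi$ supported in $[-1,1]$, and let $f_n=f*(n\chi(n\,\cdot))$. The function $\log f$ is uniformly continuous and $f(\xi+\xi')\le C\jap{\xi'}^4f(\xi)$. Therefore $\varrho(n):=\sup|f_n/f-1|\to0$. The Fourier transform of $f_n$ vanishes outside $(-n,n)$. So, by the Cauchy--Schwarz inequality, linear functionals of $(Y_t)_{t\le0}$ and of $(Y_t)_{t\ge n}$ have correlation at most $\varrho(n)$ in absolute value. For Gaussian families the maximal correlation of square integrable functionals equals that of linear ones \cite{kr}, so the same bound holds for these.

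Let $N\to\infty$ so slowly that $N\le T^{1/8}$ and $N\varrho(\sqrt T)\to0$. Cut $[0,T]$ into $N$ equal intervals, and delete a final segment of length $\sqrt T$ from each. By Lemma~\ref{mom} the deleted part of $Z_T$ has $L^2$ norm $O(NT^{1/4})=o(\sqrt T)$. Each remaining block has $L^4$ norm $O(\sqrt{T/N})$. Making the blocks independent changes the characteristic function and the variance of the normalized sum by $O(N\varrho(\sqrt T))$. Lyapunov's theorem concludes.
\end{proof}

Let ${\cal H}$ be the Hilbert space of real distributions with $\hat q\in L^2(w)$ and inner product $(q,q')_w=(2\pi)^{-1}\int\hat q\,\overline{\hat q'}\,w$. By \eqref{w}, multiplication by $\varphi$ is bounded on ${\cal H}$. Put
\begin{equation}\label{K}
K_t(\omega,\omega')=e^{-(\omega^2+\omega'^2)/2}\big(e^{\gamma(t)\omega\omega'}-1\big).
\end{equation}
Under (A) we have $\inf\gamma>-1$ and $\sup_{|t|\ge1}|\gamma(t)|<1$. The first fact gives
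$$\omega^2+\omega'^2-2\gamma(t)\omega\omega'\ge c(\omega-\omega')^2+c\,\sigma(t)^2(\omega^2+\omega'^2).$$
The second gives $|K_t|\le C|\gamma(t)|e^{-c(\omega^2+\omega'^2)}$ for $|t|\ge1$. Hence, for $R\ge1$ and a small $c$,
\begin{equation}\label{Kb}
\begin{gathered}
\int_\R|K_t|dt\le C\Lambda,\qquad\int_{|t|>R}|K_t|dt\le C\Lambda\int_{|t|>R}|\gamma(t)|dt,\\
\text{where }\ \Lambda(\omega,\omega')=e^{-c(\omega-\omega')^2}\sqrt{w(\omega)w(\omega')} .
\end{gathered}
\end{equation}
Young's inequality gives $\iint Q(\omega)Q'(\omega')\Lambda\le C|Q|_w|Q'|_w$. By Fourier inversion and passage to the limit,
\begin{equation}\label{covf}
\E[Z_T(q)Z_T(q')]=\frac1{4\pi^2}\iint_{[0,T]^2}\iint\hat q_t(\omega)\overline{\hat q'_{t'}(\omega')}K_{t-t'}(\omega,\omega')\,d\omega d\omega'dtdt' .
\end{equation}
For the same reason the form
\begin{equation}\label{V}
V(q,q')=\frac1{4\pi^2}\iint\hat q(\omega)\overline{\hat q'(\omega')}\int_\R K_t(\omega,\omega')dt\,d\omega d\omega'
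\end{equation}
is bounded on ${\cal H}$.

\begin{lemma}\label{cov}
\begin{itemize}
\item[(a)] Let $(q^T_s)_{s\in[0,1]}$ have envelopes of bounded norm. Suppose that for every $R$ the differences $q_s^T-q_{s'}^T$, with $|s-s'|\le R/T$ and $s,s'$ in one interval of a fixed finite partition, have a common envelope of norm $o(1)$. Then
$$T^{-1}\Var Z_T(q^T)=\int_0^1V(q^T_s,q^T_s)ds+o(1).$$
\item[(b)] If $q_n$ is bounded in ${\cal H}$ and $\hat q_n\to0$ locally uniformly, then $V(q_n,q_n)=(q_n,\varphi q_n)_w+o(1)$.
\item[(c)] $V(q,q)>0$ for every nonzero $q\in{\cal H}$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Divide \eqref{covf} by $T$. By \eqref{Kb}, lags larger than $R$ contribute $O(\int_{|t|>R}|\gamma|)$, both there and in $V$. Times $t$ within $R$ of an endpoint of the rescaled partition contribute $O(R/T)$. In the remaining integral, replacing $q^T_{t'/T}$ by $q^T_{t/T}$ costs $o(1)$. Let $T\to\infty$ and then $R\to\infty$.

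(b) The form $(q,\varphi q)_w$ is given by \eqref{V} with $\int K_tdt$ replaced by $w(\omega)e^{-(\omega-\omega')^2/2}$, which is also at most $C\Lambda$. For $\omega\omega'>0$,
$$\int_\R K_t(\omega,\omega')dt=e^{-(\omega-\omega')^2/2}\,w\big(\sqrt{\omega\omega'}\big)+O\big(e^{-c(\omega^2+\omega'^2)}\big).$$
So on a strip $|\omega-\omega'|\le R$ the two kernels differ by $o(\Lambda)$ as $|\omega|\to\infty$. Compact parts of the strip contribute $o(1)$ by hypothesis. By Young's inequality, the complement of the strip contributes an amount that tends to $0$ as $R\to\infty$, uniformly in $n$.

(c) For compactly supported $\hat q$, expanding \eqref{K} gives
$$V(q,q)=\sum_{n\ge1}\frac{|(q*\varphi)^{(n)}(0)|^2}{n!}\int_\R\gamma(t)^ndt ,$$
and $\int\gamma^n=2\pi f^{*n}(0)>0$. By density, $V(q,q)$ dominates each term for all $q\in{\cal H}$. If $V(q,q)=0$, the entire function $q*\varphi$ is constant. Then $\hat q=0$ a.e.
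\end{proof}

\subsubsection*{Laplace transforms on Gaussian space}
The last lemma uses the Gaussian covariance identity, in the same way as the second order Poincar\'e inequalities of \cite{chatterjee}.

\begin{lemma}\label{laplace}
Let $W$ be a centered Gaussian vector in a separable Hilbert space, with covariance operator $\Gamma$. Let $S$ be differentiable, with $\|\nabla S\|\le L$ and $\mathrm{Lip}(\nabla S)\le L'$. Then
$$\Big|\log\E e^{S(W)}-\E S(W)-\tfrac12\Var S(W)\Big|\le C\|\Gamma\|^2L'L^2 .$$
\end{lemma}
\begin{proof}
We may assume $\E S=0$. Let
$$U(x)=\int_0^1\Big(\nabla S(x),\,\Gamma\,\E\nabla S\big(zx+\sqrt{1-z^2}\,W\big)\Big)dz .$$
Gaussian integration by parts gives $\E U=\Var S$ and $\E[Se^{tS}]=t\,\E[Ue^{tS}]$. Also $|U|\le\|\Gamma\|L^2$ and $\mathrm{Lip}(U)\le2\|\Gamma\|LL'$.

For $0\le t\le1$ let $\E^{(t)}$ be the expectation under the density $e^{tS}/\E e^{tS}$. Then $\frac d{dt}\log\E e^{tS}=t\,\E^{(t)}U$, and the relative entropy of this density is at most $t\,\E^{(t)}S\le\|\Gamma\|L^2$. The entropy inequality and the bound $\log\E e^{y(U-\E U)}\le\frac12y^2\|\Gamma\|\mathrm{Lip}(U)^2$ give
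$$|\E^{(t)}U-\E U|\le\sqrt2\,\|\Gamma\|L\,\mathrm{Lip}(U)\le C\|\Gamma\|^2L'L^2 .$$
Multiply by $t$ and integrate over $[0,1]$.
\end{proof}

\end{document}
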